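# Optimal Rankings in Trial-Offer Markets with Sublinear Social Influence and Position Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how a firm should rank $n$ products of known quality in a trial-offer market. Consumers are homogeneous and follow a multinomial logit with position bias, and the social signal is the number of purchases raised to a power $0<r<1$. The firm may change the ranking after every consumer. The paper characterises the limiting market shares that ranking policies can attain, and gives an efficient algorithm for the best long-run purchase rate, to any accuracy. The optimum places the good products at the top and divides the others into tiers, inside which they rotate. In the worst case, the best static ranking falls short by a factor $\Theta(n^{r(1-r)/(1-r+r^2)})$. The main result concerns finite horizons. For almost every quality vector, the expected *total* number of purchases under an explicit index ranking is within $O(\log^2 T/T)$ of the best that any policy achieves with $T$ consumers. The constant depends on the market, and the index ranking does not need to know $T$.

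**Keywords.** Social influence, position bias, ranking policies, stochastic control, index policies, Pólya urns.

## 1 Introduction

In a trial-offer (T-O) market, a consumer samples a product and then decides whether to buy it. What she samples depends on where the products are displayed and on how often they have been bought. A ranking therefore affects both the current sale and the social signal seen by all later consumers. Since the MusicLab experiment [19], a central question has been which ranking policy makes the best use of this feedback.

For a linear social signal, the long-run answer is known. The *quality ranking*, which orders products by quality, is asymptotically optimal [21]. So is the *performance ranking*, which maximises the purchase probability of the next consumer [1, 2]. Both lead to a monopoly.

Maldonado, Van Hentenryck, Berbeglia and Berbeglia [17] showed that a sublinear signal $d^r$ avoids the monopoly: under any static ranking, the market converges to a unique inner equilibrium. They also found that the quality ranking need no longer be optimal, and asked whether an optimal ranking can be found in polynomial time.

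Their question concerns static rankings, but an online firm can re-rank at any time. Its actual problem is a dynamic program with $n!$ actions and on the order of $T^n$ states. This paper studies that problem for $0<r<1$, with homogeneous consumers, known qualities and positive visibilities. Its contributions are as follows.

1. *The attainable market shares are characterised exactly.* They form the image of a permutahedron under an explicit map (Theorem 5.1).

2. *The long-run problem is solved*, although it is not a concave program. Products whose quality is at least the optimal purchase rate take the top positions, in order of quality. The others form tiers and share the positions of their tier. An $\epsilon$-optimal policy is found with $O(n\log n\log(1/\epsilon))$ real operations. The best static ranking is found exactly with polynomially many such operations, which answers the question of [17] (Theorem 5.3).

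3. *The finite-horizon problem is solved up to a vanishing fraction of one purchase.* In every regular market, and hence for almost all qualities, a single index ranking is within $O(\log^2T/T)$ expected purchases of the optimum for all horizons $T$. In these markets the tiers are also necessary: breaking them for one given consumer costs at least order $T^r$ purchases (Theorem 6.6).

4. *The value of re-ranking is determined up to absolute constants.* The largest ratio between the optimal purchase rate and the best static one lies between $n^\beta/11$ and $4n^\beta$, where $\beta=r(1-r)/(1-r+r^2)$. The exponent peaks at $1/3$ for the square-root signal (Theorem 7.1).

These results rest on a conservation law. On a suitable clock, the sales of a product depend on past rankings only through the total visibility that it has received. Visibility misallocated inside a tier can be returned later, whereas visibility conceded to a lower tier can never be recovered.

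Section 2 reviews related work and Section 3 presents the model. Section 4 establishes the conservation law. Sections 5 and 6 treat the long-run and finite-horizon problems. Section 7 examines static and myopic rankings, and Section 8 concludes.

## 2 Related Work

Krumme et al. [16] introduced the T-O model to reproduce the MusicLab data. Abeliuk et al. [1] computed the performance ranking by a reduction to linear fractional assignment. The static problem of [17] turns out to have the same form, so it is the easy part of this paper. The optimality results in [2, 21] concern $r=1$ and the limiting purchase rate. Example 7.2 shows that the performance ranking loses its optimality when $r<1$.

The closest works are [17] and that of Zhu, Cheung and Xie [23]. The latter interpret the dynamics as mirror descent and prove convergence for two classes of heterogeneous markets. The theorems of both papers assume fixed positions. Analytis et al. [3] and Gaeta et al. [13] analyse related processes in which products are ranked by popularity. Tennenholtz et al. [20] study the learning of qualities under popularity bias in a different model. In contrast, this paper optimises over all policies, with the exact finite-horizon optimum as its benchmark.

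Several tools are borrowed. The construction of Section 4 is a controlled version of the continuous-time embedding of urns [5, 10]. Optimising over a polytope given by conservation laws is the achievable-region method of queueing control [7, 9], and the permutahedron of exposures is used in fair ranking [15]. Lemma 4.2 follows Blackwell's approachability argument [8], and Lemma 6.4 follows Hajek's drift argument [14]. Section 5 uses Dinkelbach's parametric method [11], and the convex-minorant solution of its concave subproblem is classical [6, 12]. Finally, Theorem 6.6 is in the spirit of bounded-regret results in online allocation [4, 22]. Those results use an offline benchmark, in models where demand does not depend on past decisions.

## 3 The Trial-Offer Model

A market has products $N=\{1,\dots,n\}$, with $n\ge2$. Product $i$ has *quality* $q_i\in(0,1]$ and *appeal* $a_i>0$. The positions have *visibilities* $v_1\ge\dots\ge v_n>0$. A ranking is a permutation $\sigma$ that places product $i$ in position $\sigma(i)$. Fix $0<r<1$ and put
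$$p=\frac1{1-r},\qquad s=\frac{1-r}{r}=\frac1{p-1}.$$

Let $d_i^t$ be $a_i$ plus the number of purchases of $i$ by the first $t$ consumers. The market shares are $\phi_i^t=d_i^t/\sum_jd_j^t$. Consumer $t+1$ sees a ranking $\sigma_t$ and tries product $i$ with probability
$$\frac{v_{\sigma_t(i)}(d_i^t)^r}{Z_t},\qquad Z_t=\sum_jv_{\sigma_t(j)}(d_j^t)^r. \tag{1}$$
She then buys it with probability $q_i$. This is the model of [17], with one consumer per period.

A *policy* chooses $\sigma_t$ as a function of past trials and purchases and of an independent random seed. Let $S_T$ be the number of purchases by the first $T$ consumers. Let $\mathrm{OPT}_T$ be the maximum of $\mathbb E S_T$ over all policies, which may depend on $T$.

Write $y(A)=\sum_{i\in A}y_i$ and $v_\sigma=(v_{\sigma(1)},\dots,v_{\sigma(n)})$. The *permutahedron* $\Pi$ is the convex hull of the vectors $v_\sigma$. By Rado's theorem [18], $y\in\Pi$ if and only if
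$$y(A)\le v_1+\dots+v_{|A|}\quad\text{for all }A\subseteq N,\text{ with equality for }A=N. \tag{2}$$
For $y\in\Pi$, define
$$\xi_i(y)=\frac{q_i^{p-1}y_i^p}{\sum_jq_j^{p-1}y_j^p},\qquad \mathcal E(y)=\sum_iq_i\xi_i(y),\qquad \Phi_i(y)=\frac{(q_iy_i)^p}{\sum_j(q_jy_j)^p}.$$
These will be the shares of trials, the purchase rate (or *efficiency*), and the market shares. The equilibrium found in [17] for a static ranking $\sigma$ is $\Phi(v_\sigma)$. Put
$$\lambda^*=\max_{y\in\Pi}\mathcal E(y),\qquad \lambda^{\rm st}=\max_\sigma\mathcal E(v_\sigma),\qquad w_i^t=\frac{(d_i^t)^{1-r}}{q_i}.$$

A system of *tiers* is an ordered partition $B_1,\dots,B_m$ of $N$. Tier $B_1$ owns the first $|B_1|$ positions, $B_2$ owns the next $|B_2|$, and so on. For a tier $B$, let $V_B$ be the sum of its visibilities and $\Pi_B$ their permutahedron. Let $y_B$ denote the restriction of $y$ to $B$. The tier is *shared* if $|B|\ge2$. A ranking *breaks the tiers* if the products of some tier $B$ receive a total visibility other than $V_B$.

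## 4 Trial-Offer Markets as Controlled Poisson Processes

This section constructs the markets of all policies on one probability space. Let $X_1,\dots,X_n$ be independent unit-rate Poisson processes on $[0,\infty)$. Mark each point of $X_i$ independently with probability $q_i$. Let $D_i(u)$ be $a_i$ plus the number of marked points in $[0,u]$.

Each product has a pointer $x_i$ that starts at $0$. While the ranking is $\sigma$, the pointer moves at speed $v_{\sigma(i)}D_i(x_i)^r$ with respect to an auxiliary clock. When it reaches a point of $X_i$, the next consumer tries $i$, and buys it if the point is marked. The policy then chooses the next ranking.

Let $\tau_t$ be the clock time of trial $t$, with $\tau_0=0$. Let $x^t$ be the vector of pointers at that time, and let $\mathcal F_t$ be the history up to that time, including the seed. By memorylessness, the next trial has conditional law (1), and $\eta_t=\tau_{t+1}-\tau_t$ is conditionally exponential with rate $Z_t$. The construction therefore reproduces the market.

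Define the *exposure* $Y^t=\sum_{k<t}\eta_kv_{\sigma_k}$. The equation of motion gives the conservation law
$$Y_i^t=\int_0^{x_i^t}D_i(u)^{-r}\,du,\qquad y^t:=\frac{Y^t}{\tau_t}\in\Pi. \tag{3}$$

Let $\ell=\log T$. Let $\Omega_T$ be the event that, for all $i$ and all $0\le u\le u+h\le2T$,
$$|X_i(u+h)-X_i(u)-h|+|D_i(u+h)-D_i(u)-q_ih|\le C_0(\sqrt{h\ell}+\ell). \tag{4}$$
For a suitable constant $C_0$ and large $T$, we have $\Pr[\Omega_T]\ge1-T^{-10}$. Indeed, Bernstein's inequality and a union bound cover the $O(T^2)$ intervals with integer endpoints, and monotonicity covers the others.

Throughout, $c$ and $C$ denote positive constants that depend only on the market and may change from line to line. The symbols $O$, $o$ and $\asymp$ refer to $T\to\infty$. They stand for deterministic bounds, uniform over policies and over the stated range of $t$. The first lemma is proved in Appendix A.

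**Lemma 4.1.** *On $\Omega_T$, every policy satisfies $x_i^T\le2T$, and $\eta_t=O(\ell)$ for $t<T$. Moreover, for $\sqrt T\le t\le T$, we have $\tau_t\asymp t^{1-r}$ and*
$$x_i^t=(1+o(1))\,t\,\xi_i(y^t),\qquad d_i^t=(1+o(1))\,q_ix_i^t,\qquad w_i^t=(1+o(1))(1-r)Y_i^t.$$

The second lemma shows how to steer the market.

**Lemma 4.2.** *Fix tiers and a vector $y$ with $y_B\in\Pi_B$ for every tier. Consider a policy that always gives each tier its own positions. Suppose that, on $\Omega_T$ and for $\sqrt T\le t<T$, it lists each shared tier in increasing order of some numbers $z_i^t=(1+o(1))Y_i^t/y_i$. Then $y^t=y+o(1)$ on $\Omega_T$ for $T/2\le t\le T$.*

*Proof.* Let $U_t=\sum_i(Y_i^t-\tau_ty_i)^2/y_i$. Since $v_{\sigma_t}$ and $y$ have the same sum,
$$U_{t+1}-U_t=2\eta_t\sum_i\frac{Y_i^t}{y_i}\,(v_{\sigma_t(i)}-y_i)+O(\eta_t^2).$$
Singleton tiers contribute nothing to this sum. In a shared tier $B$, the chosen visibilities minimise the inner product with $z^t$ over $\Pi_B$, so $\sum_{i\in B}z_i^t(v_{\sigma_t(i)}-y_i)\le0$. By Lemma 4.1, $U_{t+1}-U_t\le o(\tau_t)\,\eta_t$.

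Summing from $\lceil\sqrt T\rceil$ gives $U_t\le O(T^{1-r})+o(\tau_t^2)$. This is $o(\tau_t^2)$ for $t\ge T/2$. ∎

## 5 Attainable Equilibria and Optimal Efficiency

**Theorem 5.1.** *In every market:*

1. *Under any policy, $\phi^t-\Phi(y^t)\to0$ and $S_t/t-\mathcal E(y^t)\to0$ almost surely. In particular, all limit points of $\phi^t$ lie in $\Phi(\Pi)$.*
2. *For any $y\in\Pi$, ranking the products in increasing order of $w_i^t/y_i$ gives $\phi^t\to\Phi(y)$ and $S_t/t\to\mathcal E(y)$ almost surely.*
3. $\mathrm{OPT}_T/T\to\lambda^*$.

*Proof.* By the Borel–Cantelli lemma, almost surely $\Omega_T$ holds for all large $T$. Part 1 follows from Lemma 4.1 with $t=T$. Part 2 follows from Lemma 4.2 with the single tier $N$. Part 3 follows because the estimates are uniform over policies and $0\le S_T\le T$. ∎

By (2), a vector of market shares $\phi$ is thus attainable exactly when
$$\frac{\sum_{i\in A}\phi_i^{1-r}/q_i}{\sum_{i\in N}\phi_i^{1-r}/q_i}\le\frac{v_1+\dots+v_{|A|}}{v_1+\dots+v_n}\qquad\text{for all }A\subseteq N.$$

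It remains to maximise $\mathcal E$. Define
$$b_i(\lambda)=(q_i-\lambda)q_i^{p-1},\qquad H_\lambda(y)=\sum_ib_i(\lambda)y_i^p.$$
Then $H_\lambda(y)$ has the sign of $\mathcal E(y)-\lambda$. The function $H_\lambda$ is convex in some coordinates and concave in the others. Nevertheless, the following procedure maximises it.

**Procedure Pool($\lambda$).**

1. Relabel the products so that $b_1\ge\dots\ge b_n$, where $b_i=b_i(\lambda)$. Let $k$ be the number of nonnegative coefficients. Products $1,\dots,k$ are those with $q_i\ge\lambda$, in decreasing order of quality.
2. For $i\le k$, make $\{i\}$ a tier and set $\hat y_i=v_i$.
3. For $i>k$, let $\omega_i=|b_i|^{-s}$. Take the greatest convex minorant of the points
$$\Big(\sum_{k<i\le j}\omega_i,\ \sum_{k<i\le j}v_i\Big),\qquad k\le j\le n.$$
Let $\theta_i$ be its slope between the abscissae of points $i-1$ and $i$, and set $\hat y_i=\theta_i\omega_i$. Products with the same slope form a tier.

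**Lemma 5.2.** *The vector $\hat y$ satisfies $\hat y_B\in\Pi_B$ for every tier, and maximises $H_\lambda$ over $\Pi$. If the qualities are distinct, it is the only maximiser.*

*Proof.* The minorant passes through the points at both ends of a tier and lies weakly below those in between. Hence, inside a tier, the partial sums of $\hat y$ are at most those of $v$, and the totals agree. Since $\omega_i$ is nonincreasing, so is $\hat y_B$, and (2) gives $\hat y_B\in\Pi_B$. The entries of $\hat y_B$ then lie between the extreme visibilities of $B$, so $\hat y$ is nonincreasing on all of $N$.

Let $y\in\Pi$. Sorting $y$ in decreasing order keeps it in $\Pi$ and does not decrease $H_\lambda$, so assume that it is sorted. Put
$$\alpha_i=b_iy_i^{p-1}\quad(i\le k),\qquad \alpha_i=b_i\hat y_i^{p-1}=-\theta_i^{p-1}\quad(i>k).$$
This sequence is nonincreasing and constant on tiers. Bound the convex function $u^p$ from below by its tangent at $y_i$ when $i\le k$, and by its tangent at $\hat y_i$ when $i>k$. Summation by parts then gives
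$$H_\lambda(y)-H_\lambda(\hat y)\le p\sum_i\alpha_i(y_i-\hat y_i)=-p\sum_j(\alpha_j-\alpha_{j+1})\sum_{i\le j}(v_i-y_i)\le0,$$
where $j<n$ ranges over the last elements of the tiers.

Suppose that the qualities are distinct and that equality holds. Then $\alpha_j>\alpha_{j+1}$ for $j\le\min(k,n-1)$, which forces $y_i=v_i$ for $i\le k$. Strict convexity forces $y_i=\hat y_i$ for $i>k$. Every maximiser is therefore obtained from $\hat y$ by permuting products with equal coefficients. But $b_i=b_{i+1}$ implies $i>k$ and $\hat y_i=\theta_i\omega_i\le\theta_{i+1}\omega_{i+1}=\hat y_{i+1}$. Since $\hat y$ is nonincreasing, these two entries are equal. ∎

In the next statement, an *operation* is a comparison, an arithmetic operation or a power, performed on real numbers.

**Theorem 5.3.** *In every market:*

1. *Pool($\lambda^*$) returns a maximiser $y^*$ of $\mathcal E$. It is unique if the qualities are distinct.*
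2. *For $0<\epsilon\le1/2$, a policy with long-run efficiency at least $\lambda^*-\epsilon$ can be found with $O(n\log n\log(1/\epsilon))$ operations.*
3. *A static ranking with long-run efficiency $\lambda^{\rm st}$ can be found with $O(n^3\log n)$ operations.*

*Proof.* The maximum of $H_{\lambda^*}$ is zero, and its maximisers are those of $\mathcal E$. This proves part 1.

By Lemma 5.2, $\lambda\le\lambda^*$ if and only if the output of Pool($\lambda$) satisfies $\mathcal E(\hat y)\ge\lambda$. Each call needs one sort and one planar convex hull. Bisection on $[\min q_i,\max q_i]$, followed by Theorem 5.1(2), proves part 2.

A ranking that sorts the numbers $b_i(\lambda^{\rm st})$ in decreasing order maximises $H_{\lambda^{\rm st}}(v_\sigma)$, whose maximum is zero. It is therefore an optimal static ranking. Distinct lines $b_i(\cdot)$ cross at no more than $\binom n2$ values of $\lambda$. On each remaining interval the sorted order is constant, and it stays sorted at the endpoints. Evaluating these $O(n^2)$ orders proves part 3. ∎

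From now on, the tiers are those of Pool($\lambda^*$), and $\xi^*=\xi(y^*)$. The number $\gamma_B=b_i(\lambda^*)(y_i^*)^{p-1}$ is the same for all $i\in B$, and
$$\sum_B\gamma_BV_B=H_{\lambda^*}(y^*)=0,\qquad \gamma_B<0\text{ for every shared tier}. \tag{5}$$
If the qualities are distinct, then $\gamma_{B_1}>\dots>\gamma_{B_m}$. The definition of $\xi$ also gives constants $\kappa,\kappa'>0$ such that, for $i\in B$,
$$(q_i\xi_i^*)^{1-r}=\kappa\,q_iy_i^*,\qquad (q_i-\lambda^*)\xi_i^*=\kappa'\gamma_By_i^*. \tag{6}$$

**Example 5.4.** Let $r=1/2$, $q=(1,0.4,0.3)$ and $v=(1,0.9,0.1)$. To three decimals, the quality ranking has efficiency $0.852$ and the best static ranking has efficiency $0.862$. The optimum is $\lambda^*\approx0.904$, with tiers $\{1\}$ and $\{2,3\}$ and $y^*\approx(1,0.473,0.527)$. Rotation prevents either weak product from building a signal that would draw many consumers away from the strong one.

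## 6 Finite-Horizon Optimality of an Index Ranking

A policy with the optimal long-run efficiency may still lose an unbounded number of purchases. This section gives a policy whose total loss tends to zero, under the following condition.

**Definition 6.1.** A market is *regular* if its qualities are distinct and, for every tier $B$ and every nonempty $A\subsetneq B$, the sum $y^*(A)$ is strictly smaller than the sum of the $|A|$ largest visibilities of $B$.

**Lemma 6.2.** *For fixed $r$, $v$ and $a$, the market is regular for Lebesgue-almost every $q\in(0,1]^n$. In a regular market, Pool($\lambda$) returns the optimal tiers for all $\lambda\le\lambda^*$ close enough to $\lambda^*$.*

The proof is in Appendix A. The bisection of Theorem 5.3 thus produces the tiers of a regular market after finitely many steps.

To define the policy, set $b_B=b_i$ if $B=\{i\}$. For a shared tier, set
$$b_B(\lambda)=-\Big(\sum_{i\in B}|b_i(\lambda)|^{-s}\Big)^{-1/s}\quad\text{if }\lambda>\max_{i\in B}q_i,\qquad b_B(\lambda)=0\quad\text{otherwise}.$$
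For positive numbers $W=(W_B)$, let $\Lambda(W)$ be the solution $\lambda$ of
$$\sum_Bb_B(\lambda)\,V_B\,W_B^{p-1}=0. \tag{7}$$
Each $b_B$ is continuous and nonincreasing, and $b_{B_1}$ is strictly decreasing because $B_1$ is a singleton. The left-hand side is nonnegative at $\min q_i$ and nonpositive at $\max q_i$. So the solution exists, is unique, and lies in $(0,1]$.

The function $\Lambda$ is homogeneous of degree zero. Since $\gamma_B=b_B(\lambda^*)V_B^{p-1}$, equation (5) gives $\Lambda(V)=\lambda^*$, where $V=(V_B)$. By the implicit function theorem, $\Lambda$ is smooth near $V$.

**The index ranking.** In period $t$, compute $W_B^t=w^t(B)$ and $\Lambda_t=\Lambda(W^t)$. Give each tier its own positions, and list its products in decreasing order of the index
$$g_i^t=(q_i-\Lambda_t)(d_i^t)^r=b_i(\Lambda_t)(w_i^t)^{p-1}.$$
Ties are broken by label.

**Lemma 6.3.** *In every market, the index ranking satisfies $\Lambda_t=\lambda^*+o(1)$ and $y^t=y^*+o(1)$ on $\Omega_T$ for $T/2\le t\le T$. In particular, $\phi^t\to\Phi(y^*)$ and $S_t/t\to\lambda^*$ almost surely.*

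*Proof.* The policy satisfies $Y^t(B)=\tau_tV_B$. For $t\ge\sqrt T$, Lemma 4.1 gives $W_B^t=(1+o(1))(1-r)\tau_tV_B$, so $\Lambda_t=\lambda^*+o(1)$. In a shared tier with slope $\theta$, the indices are then negative, and
$$|g_i^t|^s=|b_i(\Lambda_t)|^sw_i^t=(1+o(1))(1-r)\,\theta\,Y_i^t/y_i^*.$$
Hence Lemma 4.2 applies. ∎

In a regular market, the indices inside a tier stay very close together. Define $\Gamma_B=b_B(\Lambda_T)(W_B^T)^{p-1}$. The next lemma is proved in Appendix A.

**Lemma 6.4.** *In a regular market, there is an event $\Omega_T'\subseteq\Omega_T$ of probability at least $1-2T^{-10}$ on which the index ranking satisfies:*

1. *$|\Lambda_{t+1}-\Lambda_t|\le C/T$ for $T/2\le t<T$;*
2. *$\sum_B\Gamma_BV_B=0$, and $\Gamma_{B_j}-\Gamma_{B_{j+1}}\ge cT^r$ for $j<m$;*
3. *$|g_i^T-\Gamma_B|\le C\ell\,T^{r-1}$ for every tier $B$ and every $i\in B$.*

The last ingredient is a second-order condition that replaces concavity. Let
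$$Q(\delta)=\sum_i(q_i-\lambda^*)\,\delta_i^2/\xi_i^*.$$
Let $\mathcal K$ be the subspace of vectors $\delta\in\mathbb R^n$ for which $\sum_i\delta_i=0$ and the quantity $V_B^{-1}\sum_{i\in B}y_i^*\delta_i/\xi_i^*$ is the same for all tiers.

**Lemma 6.5.** *For all $\delta\in\mathbb R^n$, we have $Q(\delta)\le-c\|\delta\|^2+C\,\mathrm{dist}(\delta,\mathcal K)^2$.*

*Proof.* Let $\delta\in\mathcal K$, put $z_i=\delta_i/\xi_i^*$, and let $\bar z$ be the common value of $V_B^{-1}\sum_{i\in B}y_i^*z_i$. By (6),
$$Q(\delta)/\kappa'=\bar z^2\sum_B\gamma_BV_B+\sum_B\gamma_B\sum_{i\in B}y_i^*(z_i-\bar z)^2.$$
The first term vanishes by (5). In the second, singleton tiers have $z_i=\bar z$ and shared tiers have $\gamma_B<0$. So $Q(\delta)\le0$, with equality only if $\delta=\bar z\xi^*$. In that case $\sum_i\delta_i=0$ forces $\delta=0$.

Thus $Q$ is negative definite on $\mathcal K$. For general $\delta$, decompose orthogonally and apply Young's inequality to the cross term. ∎

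The main result can now be stated.

**Theorem 6.6.** *For every regular market there are constants $c,C>0$ such that, for every $T\ge2$ and every policy $\pi$,*
$$\mathbb ES_T^{\pi}+c\sum_{t=0}^{T-1}\Big(\frac{T}{t+1}\Big)^r\Pr[\sigma_t^\pi\text{ breaks the tiers}]\ \le\ \mathbb ES_T^{\rm index}+C\,\frac{\log^2T}{T}.$$

*Proof.* By enlarging $C$, we may assume that $T$ is large. Run both policies on the same Poisson processes. Unprimed quantities refer to the index ranking and primed ones to $\pi$. The period is omitted when it is $T$. Put $\delta=x'-x$.

The exposure that $\pi$ withholds from the first $j$ tiers is
$$L_j=\tau'(V_{B_1}+\dots+V_{B_j})-Y'(B_1\cup\dots\cup B_j).$$
By (2), $L_j\ge0$ and $L_0=L_m=0$. Let $L=T^r\sum_jL_j$. Since $Y(B)=\tau V_B$,
$$Y'(B_j)-Y(B_j)=(\tau'-\tau)V_{B_j}-(L_j-L_{j-1}). \tag{8}$$

**Step 1: an exact formula for the difference.** Fix $i$. Let $\mathcal G_u$ be generated by the seed, the entire marked processes of the other products, and the marked process of $i$ on $[0,u]$. Both $M_i(u)=X_i(u)-u$ and $D_i(u)-q_iu$ are martingales for this filtration.

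Under either policy, $\mathcal G_u$ determines the market until pointer $i$ passes $u$. Hence each $x_i^t$ is a stopping time at which $\Lambda_t$ is known, and $x_i'$ is a stopping time too. All these times are at most the $T$-th point of $X_i$. The martingales stopped at that point are bounded in mean square, so optional sampling applies. It gives
$$\mathbb E[S_T'-S_T]=\mathbb E\sum_iq_i\delta_i.$$

Let $\mu_i=M_i(x_i')-M_i(x_i)$ and $t_i=\max\{t\le T:x_i^t\le x_i'\}$. The bounded variable $\Lambda_{t_i}$ is known at the stopping time $\min(x_i,x_i')$, so $\mathbb E[\Lambda_{t_i}\mu_i]=0$. Both policies make $T$ trials, so
$$\sum_i\delta_i=-\sum_i\mu_i. \tag{9}$$
Combining these facts yields
$$\mathbb E[S_T'-S_T]=\mathbb E[\Xi_1+\Xi_2],\qquad \Xi_1=\sum_i(q_i-\Lambda_T)\delta_i,\qquad \Xi_2=\sum_i(\Lambda_{t_i}-\Lambda_T)\mu_i. \tag{10}$$
Steps 2 to 4 prove that, on $\Omega_T'$,
$$\Xi_1+\Xi_2+cL\le C\ell^2/T. \tag{11}$$

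**Step 2: the term $\Xi_2$.** Suppose that $t_i<T$, and let $\bar t=\max(t_i+1,\lceil T/2\rceil)$. Between trials $\bar t$ and $T$ of the index ranking, pointer $i$ advances by at most $|\delta_i|$. During that time all pointers have speeds of order $T^r$, so each advances by $O(\|\delta\|)$. By (4), $T-\bar t=O(\|\delta\|+\ell)$. Therefore
$$T-t_i\le2(T-\bar t)+1=O(\|\delta\|+\ell).$$

We also have $|\Lambda_{t_i}-\Lambda_T|\le C(T-t_i)/T$. This follows from Lemma 6.4(1) if $t_i\ge T/2$, and from $0<\Lambda\le1$ otherwise. Bounding $\mu_i$ by (4) gives
$$|\Xi_2|\le C(\|\delta\|+\ell)\big(\sqrt{\|\delta\|\ell}+\ell\big)/T. \tag{12}$$

**Step 3: outcomes where $\pi$ ends near the optimum.** Suppose that $\|y'-y^*\|<\epsilon$, for a small $\epsilon$ to be chosen. In this step, constants do not depend on $\epsilon$, and $T$ is large in terms of $\epsilon$. By Lemmas 4.1 and 6.3, both $\|\delta\|$ and $L$ are $O(\epsilon T)$. Put
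$$\varrho=\epsilon\|\delta\|+\ell/\epsilon,\qquad R=\big(\epsilon\|\delta\|^2+\epsilon^{-3}\ell^2\big)/T.$$
Then $\sqrt{\|\delta\|\ell}+\ell=O(\varrho)$. Each of $\varrho\|\delta\|/T$, $\varrho^2/T$ and $|\Xi_2|$ is $O(R)$.

For $u$ between $x_i$ and $x_i'$, (4) gives $D_i(u)-d_i=q_i(u-x_i)+O(\varrho)$. Since $d_i=(1+o(1))q_i\xi_i^*T$, Taylor's formula gives
$$1-\Big(\frac{d_i}{D_i(u)}\Big)^r=\frac{r(u-x_i)}{\xi_i^*T}+O(\varrho/T).$$
Integrate from $x_i$ to $x_i'$ and use (3) to obtain
$$\delta_i=d_i^r(Y_i'-Y_i)+\frac{r\delta_i^2}{2\xi_i^*T}+O(\varrho\|\delta\|/T). \tag{13}$$
Multiplying by $q_i-\Lambda_T$ and summing gives
$$\Xi_1=\sum_ig_i(Y_i'-Y_i)+\frac{r}{2T}Q(\delta)+O(R). \tag{14}$$

Consider the first term of (14). By (3), $|Y_i'-Y_i|=O(T^{-r}\|\delta\|)$. By Lemma 6.4(3), replacing each $g_i$ by the value $\Gamma_B$ of its tier costs $O(\ell\|\delta\|/T)=O(R)$. Equation (8) and Lemma 6.4(2) then give
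$$\sum_ig_i(Y_i'-Y_i)=-\sum_{j<m}(\Gamma_{B_j}-\Gamma_{B_{j+1}})L_j+O(R)\le-cL+O(R).$$

Consider the second term. By (13) and (6), $T^r(Y_i'-Y_i)=\kappa y_i^*\delta_i/\xi_i^*+O(\varrho)$. Summing over a tier and using (8), we get
$$\frac{\kappa}{V_B}\sum_{i\in B}\frac{y_i^*\delta_i}{\xi_i^*}=T^r(\tau'-\tau)+O(\varrho+L)\qquad\text{for every }B.$$
Also $\sum_i\delta_i=O(\varrho)$, by (9) and (4). So $\delta$ satisfies the linear equations defining $\mathcal K$ up to $O(\varrho+L)$, and $\mathrm{dist}(\delta,\mathcal K)=O(\varrho+L)$. Since $L=O(\epsilon T)$, Lemma 6.5 yields
$$Q(\delta)/T\le-c\|\delta\|^2/T+O(R+\epsilon L).$$

Altogether,
$$\Xi_1+\Xi_2\le-(c-C\epsilon)\big(L+\|\delta\|^2/T\big)+C\epsilon^{-3}\ell^2/T.$$
Fixing $\epsilon$ small enough proves (11) for these outcomes.

**Step 4: the other outcomes in $\Omega_T'$.** Suppose that $\|y'-y^*\|\ge\epsilon$. By Lemmas 4.1 and 6.3, $\Xi_1=T(\mathcal E(y')-\lambda^*)+o(T)$. The maximiser $y^*$ is unique and $\Pi$ is compact, so $\Xi_1\le-cT$. Moreover $L=O(T)$, and $\Xi_2=o(T)$ by (12). Hence (11) holds after decreasing $c$.

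**Step 5: expectations.** The $T$-th point of $X_i$ has second moment $O(T^2)$. So does $\tau'$, because the rates $Z_t'$ are bounded away from zero. Hence $|\Xi_1|+|\Xi_2|+L$ has second moment $O(T^4)$. By the Cauchy–Schwarz inequality, the complement of $\Omega_T'$ contributes $O(T^{-3})$ to its expectation. Equations (10) and (11) therefore give
$$\mathbb E[S_T'-S_T]+c\,\mathbb EL\le C\ell^2/T.$$

Each period makes a nonnegative contribution to $\sum_jL_j$. A period $t$ in which $\pi$ breaks the tiers contributes at least $c\eta_t'$, since there are finitely many rankings. Finally, $\mathbb E[\eta_t'\mid\mathcal F_t']=1/Z_t'\ge c(t+1)^{-r}$. Thus
$$\mathbb EL\ge c\sum_{t<T}\Big(\frac T{t+1}\Big)^r\Pr[\sigma_t^\pi\text{ breaks the tiers}].\qquad∎$$

**Corollary 6.7.** *In a regular market:*

1. *$0\le\mathrm{OPT}_T-\mathbb ES_T^{\rm index}\le C\log^2T/T$ for all $T\ge2$.*
2. *A policy that is optimal for horizon $T$ has probability $O(\log^2T/T)$ of breaking the tiers in any of its $T$ periods.*
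3. *A fixed policy that breaks the tiers in some period with positive probability satisfies $\liminf_T(\mathrm{OPT}_T-\mathbb ES_T)/T^r>0$.*

*Proof.* For parts 1 and 2, apply Theorem 6.6 to an optimal policy, and note that every weight in the sum is at least $1$. For part 3, keep a single term of the sum. ∎

## 7 Additional Observations on Static and Myopic Rankings

**The Value of Re-Ranking.** Example 5.4 shows that static rankings can be suboptimal. The next result determines how large the gap can be.

**Theorem 7.1.** *Let $\beta=r(1-r)/(1-r+r^2)$. Every market satisfies $\lambda^*\le4n^\beta\lambda^{\rm st}$. For every $n\ge2$ and $0<r<1$, some market satisfies $\lambda^*\ge n^\beta\lambda^{\rm st}/11$.*

*Proof.* Rescaling $q$ or $v$ does not change $\lambda^*/\lambda^{\rm st}$. So assume that $\lambda^*=v_1=1$, allowing qualities above $1$. Write $y=y^*$ and put
$$\mu=n^{-\beta}/4,\qquad A=\{i:q_i<\mu\},\qquad G=\sum_{q_i\ge1}(q_iy_i)^p.$$
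The first product in Pool($\lambda^*$) has $q_i\ge1$ and $y_i=1$, so $G\ge1$. The equation $H_1(y)=0$ gives $\sum_{i\in A}q_i^{p-1}y_i^p\le2G$. By Hölder's inequality,
$$\sum_{i\in A}q_i^{p-1}y_i\le(2G)^{1/p}(n\mu^{p-1})^r\le2G\,n^r\mu^{r(p-1)}.$$

Choose a random ranking with $\mathbb Ev_\sigma=y$. Then $y_i^p\le\mathbb Ev_{\sigma(i)}^p\le y_i$. Since $1+r(p-1)=r/\beta\ge1$,
$$\mathbb EH_\mu(v_\sigma)\ge\frac G2-\mu\sum_{i\in A}q_i^{p-1}y_i\ge\frac G2-2G\,n^r\mu^{r/\beta}\ge0.$$
Some static ranking therefore has efficiency at least $\mu$, which proves the upper bound.

For the lower bound, let $k=\lfloor(n-1)^{p\beta}\rfloor$. Then $1\le k\le n-1$, because $p\beta\le1$. Give product 1 quality $1$, and give the others quality $\bar q=k^{-1/p}$. Give $k+1$ positions visibility $1$ and, for the moment, give the others visibility $0$.

A static ranking has efficiency $\bar q$ or $(1+k\bar q^p)/(1+k\bar q^{p-1})$, so $\lambda^{\rm st}\le2\bar q$. The vector $y=(1,\frac k{n-1},\dots,\frac k{n-1})$ lies in $\Pi$. Since $p\beta(p-r)=p-1$,
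$$\mathcal E(y)\ge\xi_1(y)=\frac1{1+k^{p-r}(n-1)^{1-p}}\ge\frac12.$$
Using $\beta\le1/3$, we obtain $\lambda^*/\lambda^{\rm st}\ge k^{1/p}/4\ge(n-1)^\beta/8>n^\beta/11$. By continuity, the strict inequality persists when the zero visibilities are made slightly positive. ∎

**The Performance Ranking.** The performance ranking adapts to the market but ignores the tiers. It can lock the market into an inferior equilibrium.

**Example 7.2.** Let $r=1/2$, $q=(1,0.98,0.5)$ and $v=(1,0.5,0.5)$, with any appeals. The quality ranking has efficiency about $0.951$. A static ranking $\sigma$ with product 2 on top has efficiency about $0.939$.

At the shares $\Phi(v_\sigma)$, placing product 1, 2 or 3 on top gives immediate purchase probabilities of about $0.935$, $0.939$ and $0.864$ respectively. So the performance ranking gives the same visibilities as $\sigma$ in a neighbourhood of $\Phi(v_\sigma)$.

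Under $\sigma$, the shares converge to that point. Hence there is a finite history after which they stay in the neighbourhood forever with positive probability. That history also has positive probability under the performance ranking. With positive probability, the performance ranking therefore converges to an efficiency below $\lambda^*$. By Theorem 5.1, its expected loss is linear in $T$.

## 8 Discussion and Conclusion

This paper studied ranking under sublinear social signals without restricting the policy. Sales grow as a convex function of exposure. The firm should therefore concentrate visibility on products whose quality exceeds the optimal purchase rate, and spread the remaining visibility among the others. The harm done by a weak product is measured by $(\lambda^*-q_i)q_i^{p-1}$. This is small when the product is nearly good, and also when it is so poor that it builds almost no signal. It explains the observation in [17] that the worst product may deserve the second position.

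Optimal efficiency is compatible with predictability. Under the index ranking, the market converges to shares that do not depend on the appeals. In regular markets, the advantage of knowing the horizon and solving the dynamic program exactly tends to zero as the horizon grows.

The constants in Theorem 6.6 depend on the market, and the rate $\log^2T/T$ is not claimed to be sharp. For markets that are not regular, the index ranking is only shown to be optimal in the long run. Two further directions are heterogeneous consumers and unknown qualities. For the latter, Corollary 6.7 shows that even one early mistake about the tiers has a cost that grows at least like $T^r$.

## Appendix A: Proofs

### Proof of Lemma 4.1

On $\Omega_T$ we have $X_i(2T)>T$, so $x_i^T\le2T$. By (4), an interval in $[0,2T]$ without points has length $O(\ell)$. The speeds are bounded away from zero, so $\eta_t=O(\ell)$.

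For $\ell^2\le u\le2T$, (4) gives $X_i(u)=(1+o(1))u$ and $D_i(u)=(1+o(1))q_iu$. Hence
$$\int_0^xD_i(u)^{-r}du=(1+o(1))\frac{q_i^{-r}x^{1-r}}{1-r}\qquad(T^{1/4}\le x\le2T). \tag{15}$$

Let $\sqrt T\le t\le T$. Some product $j$ has at least $t/n$ trials, so $x_j^t\ge t/(2n)$ and $Y_j^t\ge ct^{1-r}$. Since $v_n\tau_t\le Y_i^t\le v_1\tau_t$ for all $i$, every product has $Y_i^t\ge ct^{1-r}$. Comparing with (15) at $x=T^{1/4}$ shows that every $x_i^t$ exceeds $T^{1/4}$.

The estimates for $d_i^t$ and $w_i^t$ follow. So does
$$x_i^t=(1+o(1))\big((1-r)\tau_t\big)^p\,q_i^{p-1}(y_i^t)^p.$$
Finally, $t=\sum_iX_i(x_i^t)=(1+o(1))\sum_ix_i^t$. This gives the estimates for $x_i^t$ and $\tau_t$. ∎

### Proof of Lemma 6.2

Almost every $q$ has distinct entries. There are finitely many tier systems and pairs $A\subsetneq B$. It therefore suffices to fix these, and to show that the set of $q$ with distinct entries giving equality in Definition 6.1 is null.

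Say that $B_1=\{1\}$, and put $\tilde q=q/\lambda^*$. Then $\tilde q_1>1$, and $\tilde q_i<1$ in shared tiers. In a shared tier $B$,
$$y_i^*=V_B\,\tilde\omega_i/\tilde\omega(B),\qquad\tilde\omega_i=(1-\tilde q_i)^{-s}/\tilde q_i.$$
Equality for $A$ says that $\tilde\omega(A)/\tilde\omega(B)$ equals a given constant. This is a nontrivial analytic equation, so $(\tilde q_2,\dots,\tilde q_n)$ lies in a null subset of $\mathbb R^{n-1}$.

The equation $H_{\lambda^*}(y^*)=0$ expresses $(\tilde q_1-1)\tilde q_1^{p-1}$ as a smooth function of $\tilde q_2,\dots,\tilde q_n$. The same then holds for $\tilde q_1$, because $(u-1)u^{p-1}$ has a positive derivative for $u>1$. So $q$ is a smooth function of $(\lambda^*,\tilde q_2,\dots,\tilde q_n)$, which ranges over a null subset of $\mathbb R^n$. Smooth maps between open subsets of $\mathbb R^n$ preserve null sets, which proves the first claim.

Now let the market be regular, and decrease $\lambda$ slightly from $\lambda^*$. The set $\{i:q_i\ge\lambda\}$ does not change. At $\lambda^*$, coefficients in different tiers are distinct, by the end of the proof of Lemma 5.2. The slopes of successive tiers are strictly increasing. By regularity, the points inside a tier lie strictly above its chord, for any order of its products. All these strict inequalities persist, so the tiers do not change. ∎

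### Proof of Lemma 6.4

By Lemmas 4.1 and 6.3, there is a deterministic sequence $\epsilon_T\to0$ such that $\Omega_T$ is contained in each of the events
$$I_t=\big\{|d_i^t/t-q_i\xi_i^*|\le\epsilon_T\text{ for all }i\big\}\in\mathcal F_t,\qquad T/2\le t\le T.$$
On $I_t$, (6) gives $w_i^t=(1+o(1))\kappa t^{1-r}y_i^*$, and hence $\Lambda_t=\lambda^*+o(1)$. In particular, $\Gamma_B=T^r(\kappa^{p-1}\gamma_B+o(1))$ on $\Omega_T$. Together with (7), this proves part 2.

Write $\Delta$ for the increment from $t$ to $t+1$, and $\mathbb E_t$ for expectation given $\mathcal F_t$. On $I_t$ we have $Z_t\asymp T^r$, and (1) gives
$$\Delta w_i=O(T^{-r}),\qquad \mathbb E_t\Delta w_i=(1+o(1))(1-r)v_{\sigma_t(i)}/Z_t.$$
Hence $\mathbb E_t\Delta W_B=(1+o(1))(1-r)V_B/Z_t$.

By homogeneity, the first and second derivatives of $\Lambda$ near $W^t$ are $O(T^{r-1})$ and $O(T^{2r-2})$. Euler's identity $\nabla\Lambda(W)\cdot W=0$ also gives $\nabla\Lambda(W^t)\cdot V=o(T^{r-1})$. Therefore
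$$\Delta\Lambda=O(1/T),\qquad\mathbb E_t\Delta\Lambda=o(1/T).$$
This proves part 1.

Part 3 is trivial for singleton tiers, where $g_i^T=\Gamma_B$. For $i$ in a shared tier, let
$$\zeta_i=\log\big(|g_i^t|^s\big)=\log w_i^t+s\log|b_i(\Lambda_t)|.$$
On $I_t$, the estimates above give
$$\Delta\zeta_i=O(1/T),\qquad\mathbb E_t\Delta\zeta_i=\nu_t\Big(\frac{v_{\sigma_t(i)}}{y_i^*}+o(1)\Big),\qquad\nu_t=\frac{1-r}{\kappa t^{1-r}Z_t}\asymp\frac1T.$$
Let $\bar\zeta_B=V_B^{-1}\sum_{i\in B}y_i^*\zeta_i$, and define
$$J_t=T\Big(\sum_{B\text{ shared}}\ \sum_{i\in B}y_i^*(\zeta_i-\bar\zeta_B)^2\Big)^{1/2}.$$
On $I_t$ we have $J_t=o(T)$, because $|b_i(\lambda^*)|^sy_i^*$ is constant on each shared tier. We also have $|\Delta J|\le C$. Expanding the square gives
$$\mathbb E_t\Delta(J^2)=2T^2\nu_t\sum_{B\text{ shared}}\ \sum_{i\in B}\zeta_i(v_{\sigma_t(i)}-y_i^*)+o(1)J_t+O(1).$$

The policy lists $B$ in increasing order of $\zeta_i$. In that order, the partial sums of $v_{\sigma_t(i)}-y_i^*$ are at least $c$ by regularity, except for the total, which is zero. Summation by parts bounds the inner sum by $-c(\max_B\zeta-\min_B\zeta)$. Hence
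$$\mathbb E_t\Delta(J^2)\le-cJ_t+C.$$
Since $\Delta J\le\Delta(J^2)/(2J_t)$ when $J_t>0$, the drift $\mathbb E_t\Delta J$ is at most a negative constant whenever $J_t$ exceeds a large constant.

The increments of $J$ are bounded. A second-order expansion of the exponential therefore gives constants $\alpha>0$ and $0<\rho<1$ with
$$\mathbb E_te^{\alpha J_{t+1}}\le\rho\,e^{\alpha J_t}+C\qquad\text{on }I_t.$$
Let $t_0=\lceil T/2\rceil$ and $f_t=\mathbb E[e^{\alpha J_t};I_{t_0}\cap\dots\cap I_t]$. Then $f_{t+1}\le\rho f_t+C$ and $f_{t_0}\le e^{o(T)}$, so $f_T=O(1)$. By Markov's inequality, for a large constant $C$, the event $\Omega_T'=\Omega_T\cap\{J_T\le C\ell\}$ has probability at least $1-2T^{-10}$.

On $\Omega_T'$, the numbers $|g_i^T|^s$ in a shared tier $B$ agree up to a factor $1+O(\ell/T)$. Their average with weights $|b_i(\Lambda_T)|^{-s}$ is
$$\frac{W_B^T}{\sum_{i\in B}|b_i(\Lambda_T)|^{-s}}=|\Gamma_B|^s.$$
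Both $g_i^T$ and $\Gamma_B$ are negative and of order $T^r$, so $|g_i^T-\Gamma_B|=O(\ell\,T^{r-1})$. ∎
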